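# Predicting Stationary Theories with Unary Functions: Two Recursive Clauses versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frazier and Page studied definite clause theories with unary functions, stationary variables and fixed predicate arity, and showed that one fact together with one recursive rule is pac-predictable. This paper determines how many one-antecedent rules can be allowed. With three fixed rules of arity two and a single unknown ground fact, prediction is as hard as predicting Boolean formulas, and so is intractable under standard cryptographic assumptions. This bound is tight: at any fixed arity, theories with two unknown rules and any number of unknown ground facts are predictable in polynomial time. If facts may contain variables, the same holds with a polynomial that also depends on the lengths of the shortest derivations of the positive examples.

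## 1. Introduction

Algorithms that provably learn recursive logic programs from examples place severe limits on the recursion. Frazier and Page [1993] gave one of the first such algorithms. It predicts the class $\mathcal H_k$ of two-clause theories with unary functions, stationary variables and predicates of fixed arity $k$. Such a theory generates a single sequence of atoms. A second recursive rule already yields exponentially many derivations, and rules can consume strings that no example displays. It is therefore natural to ask how far the limit on the number of clauses can be raised.

We show that the boundary lies between two rules and three. Section 2 gives the model and defines the class $\mathcal H_{k,r}$, which allows $r$ stationary one-antecedent rules and any number of facts. Section 3 proves that $\mathcal H_{2,3}$ is cryptographically hard to predict, even when the rules are known, there is one ground fact, and all derivations are short. Section 4 proves that $\mathcal H_{k,2}$ is predictable for every fixed $k$. For ground facts there is no further condition. For arbitrary facts the bounds are also polynomial in derivation length, although the learner is never shown a derivation. Section 5 discusses earlier work.

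## 2. The Model

All function symbols are unary, so we write a term as a string of function symbols followed by its *ending*, a constant or variable. A *fact* is an atom, and a *rule* is an implication between two atoms. Following Frazier and Page, a rule is *stationary* if every variable in argument $i$ of its consequent also occurs in argument $i$ of its antecedent. A theory in $\mathcal H_{k,r}$ has finitely many facts and at most $r$ stationary rules, over predicates of arity at most $k$.

Examples are ground atoms, and an example is *positive* if the target theory entails it. Its *depth* is then the least number of rule applications that derive it from an instance of a fact.

The learner is given bounds $s$ on the size of the target, $n$ on the size of examples and, where stated, $d$ on the depth of positive examples. It sees examples one at a time, predicts each label, and is then told the truth. Our positive results give polynomial bounds on the number of mistakes and the time per example, which imply pac-predictability [Angluin, 1988; Littlestone, 1988]. We do not claim exact identification. Our negative result applies to pac-prediction with arbitrary efficiently evaluable hypotheses.

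The positive results use an elimination argument. Put $N=s+n+d$.

**Fact 1** *Suppose that each positive example $e$ within the bounds can be assigned a hypothesis $S(e)$, evaluable in time polynomial in $N$, such that:*

*(a) $S(e)$ accepts $e$ and accepts only positive examples;*

*(b) only polynomially many different hypotheses $S(e)$ occur for each target;*

*(c) one polynomial-time procedure computes $S(e)$ from $e$ and $O(\log N)$ bits of advice.*

*Then prediction is possible with mistakes and time per example polynomial in $N$.*

**Proof:** Keep a list of hypotheses, and predict positive when one of them accepts. After a mistake on a negative example, delete the hypotheses that accept it. After a mistake on a positive example $e$, add the outputs of the procedure on all advice strings. The hypothesis $S(e)$ is never deleted, so (b) bounds the mistakes on positive examples. Each of these adds polynomially many hypotheses, and every other mistake deletes at least one. □

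## 3. The Class $\mathcal H_{2,3}$

Let $a,b$ be function symbols and $c$ a constant. For $\alpha\in\{a,b\}^*$, let $C_\alpha$ be the theory

$$\begin{cases} p(\alpha c,\;c)\\ p(ax,\;y)\to p(x,\;ay)\\ p(bx,\;y)\to p(x,\;by)\\ p(abx,\;y)\to p(x,\;y).\end{cases}$$

The rules are stationary, and no derivation is longer than $|\alpha|$. Entailment is decidable in polynomial time by dynamic programming over a position in $\alpha$ and a position in the example's second argument. Write $\beta^R$ for the reversal of $\beta$. Then $C_\alpha$ entails $p(c,\beta^Rc)$ exactly when $\beta$ arises from $\alpha$ by simultaneously deleting some occurrences of $ab$.

For sequences $S,T$ of natural numbers, write $S\succeq T$ if $T$ can be obtained from $S$ by first deleting some zeros and then lowering some entries. Encode the number $m$ by the block $a(ab)^mb$, and let $\langle S\rangle$ be the concatenation of the blocks of $S$.

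**Lemma 2** *$C_{\langle S\rangle}$ entails $p(c,\langle T\rangle^Rc)$ if and only if $S\succeq T$.*

**Proof:** The occurrences of $ab$ in $\langle S\rangle$ are the blocks for $0$ and the $m$ inner copies in each block for $m\ge1$. Deleting the former removes zeros, and deleting the latter lowers entries. The blocks form a prefix code, so the encoding is injective. □

Consider a complete binary tree of height $h$ in which each internal level consists entirely of AND gates or entirely of OR gates. Each leaf computes $u\vee v$ from its own *hidden* bit $u$ and *visible* bit $v$.

**Lemma 3** *From the hidden bits one can construct a sequence $S$, and from the visible bits a sequence $T$, such that $S\succeq T$ exactly when the tree evaluates to true. Both have length at most $11^h$ and entries at most $h+1$.*

**Proof:** We use induction on $h$. The lengths will be the same for all nodes on a level. At a leaf take $S=(u)$ and $T=(1-v)$.

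At height $h$, let the children have sequences $S_1,T_1$ and $S_2,T_2$, of length at most $L=11^{h-1}$. Put $M=h+1$, which exceeds all their entries. For an AND gate take
$$S=S_1\,M\,S_2,\qquad T=T_1\,M\,T_2 .$$
The two entries $M$ must correspond, so this is correct.

For an OR gate, let $Z$ consist of $L+1$ zeros, and let $U$ consist of $|T_1|=|T_2|$ copies of $M-1$. Take
$$S=Z\,M\,S_1\,M\,U\,M\,S_2\,M\,Z,\qquad T=Z\,M\,T_1\,M\,T_2\,M\,Z .$$
If $S_1\succeq T_1$, then $S\succeq T$, because $U\succeq T_2$ and $S_2MZ\succeq Z$. The case $S_2\succeq T_2$ is symmetric.

Conversely, suppose $S\succeq T$. The three entries $M$ of $T$ come from three of the four in $S$. If the unused one is the third or fourth, then $S_1\succeq T_1$. Otherwise $S_2\succeq T_2$. All lengths are at most $5L+6\le 11L$. □

**Theorem 4** *If the theories $C_\alpha$ are pac-predictable in polynomial time, then so are Boolean formulas. Hence $\mathcal H_{2,3}$ is not pac-predictable unless there are probabilistic polynomial-time algorithms for inverting RSA, factoring Blum integers and recognizing quadratic residues.*

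**Proof:** A formula of size $m$ is equivalent to an AND/OR formula over literals of depth $O(\log m)$ [Spira, 1971]. By duplicating subformulas, make this a complete alternating tree whose height depends only on $m$. Replace each leaf by a complete AND tree of terms $u\vee v$, where $v$ ranges over all literals, with repetitions as padding. Set $u=0$ exactly when $v$ is the literal being replaced.

The tree has logarithmic height, and its shape depends only on $m$ and the number of variables. Its hidden bits depend only on the formula, and its visible bits only on the assignment. Lemmas 2 and 3 thus map formulas to theories of polynomial size, and assignments to examples in polynomial time, preserving labels. This is a prediction-preserving reduction [Pitt and Warmuth, 1990]. Kearns and Valiant [1994] showed that predicting Boolean formulas yields the three stated algorithms. □

## 4. Decreasing the Number of Rules

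The theories $C_\alpha$ have ground facts and satisfy $d\le s$. So, under the assumptions of Theorem 4, neither part of the next theorem extends to three rules.

**Theorem 5** *For any constant $k$, the class $\mathcal H_{k,2}$ is predictable with mistakes and time per example polynomial in $s$, $n$ and $d$. For theories whose facts are ground, the bounds are polynomial in $s$ and $n$ alone.*

We will verify the conditions of Fact 1. The main point is that, after an initial phase, the effect of two rules on an argument is governed by a few integers. A learner can guess these even when it cannot see the strings in the rules.

Fix a target with rules $A,B$, repeating a rule or using a trivial one if it has fewer. For each positive example $e$ within the bounds, choose a shortest derivation, and let $w\in\{A,B\}^*$ list its rules in order. *Small* means bounded by a polynomial in $N$ that depends only on $k$. There are *few choices* for an object if it takes a small number of values as $e$ varies. To *fix* such an object is to restrict attention to the examples that share it. We fix the fact used in the derivation, and will fix $O_k(1)$ objects in all.

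**Hypotheses.** We may assume there is only one predicate: pad the arguments with a constant and put the predicate name in an extra argument. This preserves stationarity.

A *scheme* is a directed graph with a start and an end vertex. For each argument $i$ it has strings $\phi_i,\psi_i$ and an ending $\epsilon_i$, and each edge carries strings $l_i,r_i$. A path of $t$ edges from start to end generates the atom whose $i$th argument is
$$\phi_i\;l_i^{(t)}\cdots l_i^{(1)}\;\psi_i\;r_i^{(1)}\cdots r_i^{(t)}\;\epsilon_i .$$
The scheme accepts the ground instances of the atoms it generates. For fixed $k$, acceptance is decidable in polynomial time. We try all values of the endings, and search the graph whose nodes consist of a vertex and $k$ substrings of the example.

The atoms derivable from a fact by a given word of rules are the instances of one atom, found by unification. This atom is small if the word is, since with unary functions no term of a most general unifier is longer than the unification problem. So whenever there are few choices for $w$, or just for the atom it derives, we take $S(e)$ to be the one-vertex scheme for that atom. Its strings are prefixes of the arguments of $e$, and Fact 1(c) holds.

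**Operations.** Regard terms as elements of the free group $F$ on all the symbols. A *string* is an element, possibly empty, with no inverse letters. In $F$, roots are unique, and any two elements are either powers of a common element or free generators of a subgroup [Lyndon and Schupp, 1977].

Write a ground atom as $(x_1,\dots,x_k)$, and let $x_0$ be the empty string. An *operation* is a partial map given by strings $\beta_i,\gamma_i$ and by *links*, which are equations $x_ix_j^{-1}=\lambda$ with $\lambda\in F$. It applies when the links hold and each $\beta_i$ is a prefix of $x_i$. The prefix conditions are its *tests*. It either *keeps* argument $i$, replacing the function symbols $\beta_i$ by $\gamma_i$, or *resets* it to the ground term $\gamma_i$. Argument $0$ counts as reset.

A stationary rule is an operation, with a link for each pair of antecedent arguments that share a variable. A nonempty composition of operations is again an operation. To see this, pull back the later tests and links, using $x_0$ in place of an argument that has been reset. The composition keeps an argument exactly when every factor does.

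A replacement $\beta\to\gamma$ is *repeatable* if one of $\beta,\gamma$ is a prefix of the other. This is the condition for it to be applicable twice in succession. In a word over two letters $P,Q$, a *gap* of $P$ is a number $q\ge0$ such that $PQ^qP$ occurs.

**Lemma 6** *Apart from few choices of $w$, we can fix small compositions $X,Y$ of the rules and a small entailed atom $G$, such that $e$ is derived from an instance of $G$ by a word $v\in\{X,Y\}^*$ of length at most $N$, and:*

*(a) $X$ and $Y$ are repeatable in every argument that both keep;*

*(b) each of $X,Y$ has two different gaps in $v$;*

*(c) all instances of $G$ are derivable by one word that ends with four alternating runs of $X$'s and $Y$'s.*

**Proof:** Few words of length at most $N$ have a letter without two different gaps, so assume that $w$ is not one of them. Then $w$ does not alternate, and we may suppose that $BB$ occurs. Let $q$ be the least gap of $A$, and put $C=B^q$, $X=CA$ and $Y=B$. Then $w=B^jAu$ for some $j$ and some $u\in\{X,Y\}^*$.

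Consider an argument kept by both. There $Y$ is repeatable, since $BB$ occurs. Also $ACA$ and $CAC$ both occur in $w$. If $\gamma_C=\beta_A\sigma$ for a string $\sigma$, then $X$ is $\beta_C\to\gamma_A\sigma$, which is repeatable because $CAC$ applies. Otherwise $\beta_A=\gamma_C\sigma$, and $X$ is $\beta_C\sigma\to\gamma_A$, which is repeatable because $ACA$ applies.

Let $v$ be $u$ without its first four runs, and let $G$ be the atom derived by the part of $w$ before $v$. There are few choices for that part. If $u$ has fewer than four runs or (b) fails, there are few choices for $w$. □

From now on, an argument is *kept* if both $X$ and $Y$ keep it, and *reset* otherwise. A word $u$ multiplies a kept argument $i$ on the left by an element $g_i(u)\in F$, where a single operation contributes $\gamma_i\beta_i^{-1}$. Up to reversal of words, $g_i$ is a homomorphism from the free group on $X,Y$.

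A kept argument is a *tape* if $g_i(X)$ and $g_i(Y)$ do not commute, and in that case $g_i$ is injective. Every other argument is a *counter*.

**Counters.** Starting from $G$, counter $i$ always has the form $\kappa_i^{m_i}b_i$. Here $\kappa_i$ and $b_i$ are fixed, and each operation either adds a small integer to $m_i$ or sets $m_i$ to a constant. There are three cases, up to symmetry.

- If $i$ is kept, $\kappa_i$ is a common root of $g_i(X)$ and $g_i(Y)$, and $b_i$ is the $i$th argument of $G$.
- If only $Y$ resets $i$, then $\kappa_i=\gamma_X\beta_X^{-1}$ and $b_i=\gamma_Y$.
- If both reset $i$, then $\kappa_i=\gamma_X\gamma_Y^{-1}$ and $b_i=\gamma_Y$.

**Lemma 7** *For any $\beta,\kappa,b\in F$, the integers $m$ for which $\beta^{-1}\kappa^mb$ is a string form an interval.*

**Proof:** After conjugating $\kappa$ and shifting $m$, we may suppose that $y$ and $\kappa^qy$ are strings, with $q\ge2$ and $\kappa\neq1$. We must show that $\kappa^my$ is a string for $0<m<q$. Write $\kappa=\sigma\tau\sigma^{-1}$ in reduced form, with $\tau$ cyclically reduced. The reduced word $\sigma\tau^q\sigma^{-1}=(\kappa^qy)y^{-1}$ has all its inverse letters last. So $\sigma$ is a string, and so is $\tau$ or $\tau^{-1}$. By exchanging the two endpoints we may assume that $\tau$ is. Then $y=\sigma y'$ for a string $y'$, and $\kappa^my=\sigma\tau^my'$. □

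**Lemma 8** *After replacing $G$ by one of few instances, there is an automaton on the tuples $(m_i)$, described by $O_k(1)$ small integers, on which $v$ can be run. From any instance of $G$, any word that can be run on it satisfies all links and all tests on counters, as long as it passes the tests on tapes.*

**Proof:** For a kept counter $i$, consider the step of $v$ that reaches deepest into the initial ground term in the derivation of $e$. The prefix of that term inspected is $\kappa_i^{-m}\beta$, for a small $m$ and a test string $\beta$. There are few choices for it. Instantiate the variables of $G$ just enough to display all these prefixes. Now $v$ passes the tests on counters without binding a variable.

Consider a link $x_ix_j^{-1}=\lambda$, say of $Y$, and let $q<q'$ be gaps of $Y$ in $v$.

*Both arguments are kept.* An operation $R$ acts on $\Delta=x_ix_j^{-1}$ by the bijection $\Delta\mapsto g_i(R)\Delta g_j(R)^{-1}$. Both $YX^q$ and $YX^{q'}$ fix $\lambda$, so $X^{q'-q}$ does. By uniqueness of roots $X$ fixes $\lambda$, and hence so does $Y$. By Lemma 6(c), the link holds in every instance of $G$, and it continues to hold.

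*Argument $i$ is a tape and $j$ is reset.* Before each $Y$ we have $x_i=\lambda\kappa_j^{m_j}b_j$. So $g_i(YX^q)$ and $g_i(YX^{q'})$ are powers of $\lambda\kappa_j\lambda^{-1}$, and they commute. This contradicts injectivity, so the case does not arise.

*Argument $i$ is a counter and $j$ is reset.* Then $b_i$ is ground, for if $i$ is kept, the link determined its value during the last two runs in Lemma 6(c). The pairs $(m_i,m_j)$ that satisfy the link form a coset of the group
$$\{(m,m'):\kappa_i^m=\lambda\kappa_j^{m'}\lambda^{-1}\}.$$
By uniqueness of roots, this group contains an integer vector whenever it contains a nonzero multiple of it. So every integer point in the affine hull of some solutions is a solution.

The automaton permits an operation $R$ under two conditions. Each $m_i$ must lie between the least and greatest values at which $v$ applies $R$. For each link of $R$ of the third kind, $(m_i,m_j)$ must lie in the affine hull of the pairs at which $v$ applies $R$. Each hull is spanned by at most three pairs, and Lemma 7 guarantees the tests. □

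**Tapes.** Consider one tape by itself, and drop its subscript. Let $\alpha$ be its term in $G$, omitting the ending if that is a variable. To *run* a word on the tape, maintain a string $\pi$, initially $\alpha$, and a *demand* $D$, initially empty. A step $\beta\to\gamma$ acts as follows.

- If $\beta$ is a prefix of $\pi$, it is replaced by $\gamma$.
- If $\pi$ is a proper prefix of $\beta$, the step appends $\pi^{-1}\beta$ to $D$ and sets $\pi=\gamma$.
- Otherwise the step fails.

Thus $D$ is the prefix that the value of the tape's variable must have. After a word $u$,
$$\pi D^{-1}=g(u)\,\alpha. \tag{1}$$
Since $g$ is injective, any segment of a run is determined by its first and last values of $\pi$ and by what it demands.

For $R\in\{X,Y\}$, repeatability gives $\{\beta_R,\gamma_R\}=\{\theta_R,\theta_R\tau_R\}$, where $\tau_R$ is nonempty because $g(R)\ne1$. Put $\delta_R=|\gamma_R|-|\beta_R|$ and $\omega_R=\theta_R\tau_R\tau_R\cdots$. Write $\omega[f,h)$ for the part of $\omega$ in positions $f,\dots,h-1$, which is empty if $h\le f$. For $f\ge|\beta_R|$ and any string $y$,
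$$R\ \text{ maps }\ \omega_R[0,f)\,y\ \text{ to }\ \omega_R[0,f+\delta_R)\,y . \tag{2}$$
By periodicity, $R$ changes the length of the longest common prefix with $\omega_R$ by exactly $\delta_R$.

We have $\omega_X\ne\omega_Y$, since otherwise (2) would give $g(XY)=g(YX)$. Let $\rho$ be their longest common prefix, and put $\ell=|\rho|$.

Both $\theta_X$ and $\theta_Y$ are prefixes of $\rho$. Suppose, say, that $|\theta_Y|>\ell$. By Lemma 6(b), some $YX^qY$ with $q>0$ occurs in $v$. The ground terms before and after $X^q$ both begin with $\theta_Y$, so both have a longest common prefix of length $\ell$ with $\omega_X$. This is impossible, since $q\delta_X\ne0$.

Write $\pi=\rho[0,f)\,y$ with $f\le\ell$ maximal. The tape is *open* if $y$ is empty. It is *sealed* if $y$ begins with the letter $\omega_R[\ell]$ for some $R$ with $\delta_R>0$.

**Lemma 9** *Until a tape is open or sealed, $D$ is empty and $\pi$ is a prefix of $\rho$ followed by a suffix of $\alpha$. On an open or sealed tape, a step $R$ acts as follows, where $h=\max(f,|\beta_R|)$.*

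*(a) It fails exactly when the tape is sealed and $h>f$.*

*(b) Otherwise it demands $\omega_R[f,h)$, writes $\omega_R[\ell,h+\delta_R)$ at the front of $y$, and changes $f$ to $\min(h+\delta_R,\ell)$.*

*(c) A sealed tape stays sealed. An open tape becomes sealed if the write is nonempty, and otherwise stays open.*

**Proof:** On an open tape, $\pi$ and $\beta_R$ are both prefixes of $\omega_R$, so (b) follows from (2). If $\delta_R<0$, the write is empty, because $f\le\ell$ and $|\theta_R|\le\ell$.

Now let $y$ be nonempty. Say that $R$ *bites* if $\delta_R<0$, $f=\ell$, and $y$ begins with $\omega_R[\ell]$. If $R$ does not bite, then either $\beta_R$ is a prefix of $\rho$, or $\pi$ differs from $\omega_R$ in position $f$. In both cases $R$ succeeds exactly when $f\ge|\beta_R|$, and it then acts as in (b) with $h=f$. A nonempty write seals the tape. A sealed tape cannot be bitten, since $\omega_X[\ell]\ne\omega_Y[\ell]$.

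Finally, a successful bite leaves a prefix of $\rho$ followed by a suffix of $y$. If it makes a demand, it leaves $\theta_R$, and the tape is open. □

So an open or sealed tape is an automaton whose state is $f$ and one bit. Its transitions and the lengths of its outputs depend only on $\ell,|\beta_X|,|\beta_Y|,\delta_X,\delta_Y$. Every write of $R$ is a prefix of one string, and every demand of $R$ is a suffix of $\beta_R$.

**Lemma 10 (Forcing Lemma)** *If $\pi$ is not a prefix of $\rho$, then all words that run successfully from $\pi$ and make a nonempty demand begin with the same letter.*

**Proof:** Such a word must bite before it writes, so some $\delta_R$ is negative. If both are negative, a step that does not bite leaves $f<\ell$ permanently. The first step therefore bites, and the first letter of $y$ determines which operation it is.

Otherwise suppose $\delta_X>0>\delta_Y$. If $f+\delta_X>\ell$, then $X$ would write, so the word begins with $Y$. If $f+\delta_X\le\ell$, then $f<\ell$, and an $X$ must precede the first bite. A word beginning with $Y$ would need $f\ge|\beta_Y|$ and $f+\delta_Y\ge|\beta_X|$. By (2), both $XY$ and $YX$ would then map $\rho[0,f)$ to $\rho[0,f+\delta_X+\delta_Y)$, contradicting injectivity. So the word begins with $X$. □

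Time $t$ means the point after $t$ steps of $v$, and $v[t,t']$ is the part of $v$ between two times. Let $t_0$ be the first time at which every tape is open or sealed. By Lemma 9 and (1), there are few choices for $v[0,t_0]$, and we fix it. If there is no such time, there are few choices for $v$ and we are done.

**Shared variables.** Arguments that share a variable in $G$ can remain coupled indefinitely. For example, $p(z,z)$ and $p(ax,y)\to p(x,by)$ generate the atoms $p(x,b^ta^tx)$. Two tapes that share a variable must also make compatible demands, as in Post's correspondence problem.

For each variable $z$ that ends some tape in $G$, choose such a tape with the longest final demand, and call it the *leader*. The other arguments ending in $z$ are its *followers*. A counter has empty demand, and its $\pi$ is its current term without the variable. In the atom derived by $v$, a follower $j$ with leader $i$ has the term
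$$\pi_j\,(D_j^{-1}D_i)\,z. \tag{3}$$
Every other argument consists of its $\pi$ followed by its variable, if any. The same formulas give an entailed atom for any word that runs on the automaton of Lemma 8, succeeds on every tape, and leaves each follower's demand a prefix of its leader's.

Consider a follower $j$ with leader $i$, and let $L$ be the final length of $D_j$. Define two times.

- $t_j$ is the last time $t\ge t_0$ at which both demands are shorter than $L$, or $t_0$ if there is none.
- $t_j'$ is the first time $t\ge t_0$ at which both demands have length at least $L$.

If $j$ is a counter, then $t_j=t_j'=t_0$. The *joint state* at time $t$ is $J(t)=(\pi_i,\pi_j,D_j^{-1}D_i)$. Together with the next letter of $v$, it determines $J(t+1)$.

**Lemma 11** *There are few choices for $v[t_j,t_j']$, and few values of $J(t)$ over all examples and all $t_0\le t\le t_j'$.*

**Proof:** Suppose $t_0\le t<t_j$. Both tapes make later demands, so both are open. Take the one with the shorter demand, or either if they are equal. Let $o$ be the part of the other's demand that it has not yet made.

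If its string $\pi o$ is a prefix of its $\rho$, there are few possibilities for $J(t)$. Otherwise the rest of $v$, run from $\pi o$, makes a nonempty demand, so by Lemma 10 the next letter is determined by $J(t)$. Thus every joint state up to time $t_j$ is reached from one of few states by at most one free step and at most $N$ forced steps. There are few such states.

At time $t_j$ or one step later, one of the demands has length at least $L$. If the other does not, its tape remains open until time $t_j'-1$. Until then it demands only a prefix of the string $o$ recorded in the joint state. By (1), this segment of $v$ is determined by that joint state, the length of the prefix, and the tape's final value of $f$. One more letter completes $v[t_j,t_j']$. □

There may still be exponentially many choices for $v[t_0,t_j]$. To describe them we use the following theorem.

**Fact 12** [Logan, 2022] *If $g,g'$ are injective homomorphisms from the free group of rank two to a free group, then the subgroup $\{u:g(u)=g'(u)\}$ has rank at most two.*

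Suppose $j$ is a tape, and put $E(t)=\pi_iD_i^{-1}D_j\pi_j^{-1}$. By (1), $E(t)$ follows a walk in the graph on $F$ that has an edge labelled $R$ from each $E$ to $g_i(R)Eg_j(R)^{-1}$.

**Lemma 13** *There are few choices for the subgraph traced by a segment of $v[t_0,t_j]$. It can be computed, up to isomorphism, from that segment and $O(\log N)$ bits.*

**Proof:** The fundamental group of the graph at $E$ is $\{u:g_i(u)=Eg_j(u)E^{-1}\}$. By Fact 12, each component has at most two independent cycles. Hence at most four simple paths join any two vertices, since distinct simple paths differ by a nonzero cycle modulo 2.

Call an edge *closing* if the walk, on first using it, arrives at a vertex already visited. There are at most two closing edges. The other edges used form a tree rooted at the start. Each leaf is either the end of the walk or the tail of a closing edge. So the subgraph consists of at most three simple paths and two edges. By Lemma 11 there are few choices for their endpoints, and hence for the subgraph.

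To compute it, let the advice give the time of each closing edge and an earlier time at which its head was visited. Read the segment, following an existing edge whenever possible. Otherwise add the closing edge if the advice specifies one, and an edge to a new vertex if it does not. □

**Proof of Theorem 5:** Let $t_*$ be the first time $t\ge t_0$ at which some tape is sealed, or $t=t_j'$ for some follower $j$, or $v$ ends. There are few choices for the counters, the strings $\pi_i$ and the joint states at time $t_*$. For the tapes, this holds because either $t_*=t_0$ or all of them were open one step earlier. For the joint states it follows from Lemma 11. Fix all of these. If $v$ ends at $t_*$, they determine the derived atom and we are done.

*The scheme.* Otherwise form the product of the automaton of Lemma 8, the tape automata, and one *guard* for each follower $j$. The guard passes through three stages, changing stage along edges that apply no operation.

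1. If $t_j>t_*$, it walks freely from $E(t_*)$ in the subgraph traced by $v[t_*,t_j]$. It may end this stage at $E(t_j)$, provided that $j$ and its leader are in the states they had at time $t_j$.
2. It requires the word $v[\max(t_*,t_j),\,t_j']$.
3. It permits any step at which $j$ makes no demand.

The start and end vertices are the states of the run of $v$ at time $t_*$ and at its end, where all guards are in stage 3.

On each edge, $l_i$ is the write of tape $i$. The label $r_j$ is the demand of the leader of $j$ if the guard of $j$ is in stage 3. All other labels are empty. For each operation $R$ and each of the $2k$ label positions, note the longest label on an $R$-edge used by $v[t_*,|v|]$. Delete every $R$-edge that has a longer label, and all $R$-edges if none is used.

For a follower $j$ with leader $i$, let $o_j$ be the string $D_j^{-1}D_i$ at time $t_j'$. For other arguments let $o_j$ be empty. For a tape $j$, take $\phi_j$ to be its final $\rho[0,f)$, and $\psi_j$ to be its string $y$ at time $t_*$ followed by $o_j$. For a counter, take $\phi_j$ to be its final $\pi_j$, and $\psi_j=o_j$. The endings are those of $G$, with a terminal constant counted as the ending. This defines $S(e)$.

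*Condition (a).* The path for $v[t_*,|v|]$ generates an atom that has $e$ as an instance. Now take any path from start to end, with word $u$, and consider $v[0,t_*]\,u$. This word runs on the automaton of Lemma 8 and succeeds on every tape.

At the end of stage 1, the values of $E,\pi_i,\pi_j$ are those of time $t_j$, so the joint state is $J(t_j)$. At the end of stage 2 it is therefore $J(t_j')$, and this also holds if stage 1 was skipped. In stage 3 only the leader's demand grows. So $D_j^{-1}D_i$ ends as $o_j$ followed by the labels $r_j$. By (3) and Lemma 9, the generated atom is entailed.

*Condition (b).* The scheme is small. It is determined by the fixed objects, $O_k(1)$ small integers, and the guards. By Lemmas 11 and 13 there are few choices for the guards.

*Condition (c).* The strings $\phi_i,\psi_i$ and the longest labels are substrings of $e$. Every remaining label is a prefix or suffix of a longest one. The advice gives the positions of these substrings, the pattern of endings, and the integers that describe the automata, states and times. To build the guards, it then suffices by Lemma 13 to recover $v[t_*,|v|]$.

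By the choice of $t_*$, some tape $i$ is either sealed at $t_*$ or has a follower $j$ with $t_j'=t_*$. Its combined writes after $t_*$ form a substring of argument $i$ of $e$. Its combined demands after $t_*$ are empty in the first case, and form a substring of argument $j$ in the second. Let the advice locate these two strings.

Search the automaton of tape $i$, using only transitions whose outputs are known, for a path between the given states that produces these strings. The search need only track the state and a position in each string, so it takes polynomial time. The word $v[t_*,|v|]$ gives such a path, and by (1) it is the only word that does. Fact 1 now proves the first statement.

*Ground facts.* Suppose first that $A$ and $B$ both keep some argument and act on it by noncommuting elements $g(A),g(B)$. If $w$ derives an example of size at most $n$ from a ground fact, then $|g(w)|\le s+n$.

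The subgroup generated by $g(A),g(B)$ has a Nielsen-reduced basis, in which no element is longer than it is in $F$ [Lyndon and Schupp, 1977, Section I.2]. The exponent sums of $g(A),g(B)$ in this basis form a $2\times2$ integer matrix with determinant $\pm1$ and entries of absolute value at most $s$. Its inverse has the same bound on its entries, and maps the exponent sums of $g(w)$ to the numbers of $A$'s and $B$'s in $w$. So $|w|\le2s(s+n)$, and the first statement applies with this value of $d$.

If there is no such argument, then for each fact, each argument of a derived atom lies in one of at most three sets $\{\kappa^mb:m\in\mathbb Z\}$, as in the description of counters. Each set contains $O(s+n)$ terms of size at most $n$. There are then only polynomially many positive examples of that size, and the choice $S(e)=e$ satisfies Fact 1. The advice procedure can produce this scheme, so the same learner handles both cases. □

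When facts contain variables, depth need not be polynomial in $s$ and $n$. In the theory
$$\begin{cases}p(z,\,c,\,c)\\ p(ax,\,y,\,u)\to p(x,\,ay,\,u)\\ p(x,\,x,\,u)\to p(x,\,c,\,au)\end{cases}$$
each round halves the first argument, so $p(ac,c,a^jc)$ has depth at least $2^j-1$. We have not determined whether the dependence on $d$ can be removed for arbitrary facts.

## 5. Related Work

The syntax studied here, the treatment of terms as strings, and the idea of selecting substrings of examples come from Frazier and Page [1993]. Theorem 5 adds a second rule and arbitrarily many facts to their setting. In exchange, it gives prediction on bounded examples in place of exact identification, and it depends on depth when facts contain variables. Its proof does not use their Decoupling Lemma. Generating candidates from substrings is also central to the work of Miyano, Shinohara and Shinohara [2000] on hereditary elementary formal systems, whose clauses cannot discard symbols as the rules here can.

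Cohen [1995a; 1995b] located a boundary for function-free determinate programs with a background database. In that setting two linear recursive clauses are already as hard as DNF, and an unbounded number are cryptographically hard. Those reductions use long clause bodies and the database, neither of which is available in $\mathcal H_{k,r}$.

The closest lower bound we know is the cryptographic hardness of shuffle ideals [Angluin et al., 2013]. A shuffle ideal over $m$ letters can be expressed by one ground fact and $2m$ stationary rules of arity two, so that result gives hardness for a larger number of rules. Lemma 3 follows the pattern of recursive alignment gadgets used there and by Abboud et al. [2016]. The encoding in Lemma 2 is what brings the number of rules down to three.

The Forcing Lemma adapts an idea from the solution of the binary Post correspondence problem [Ehrenfeucht et al., 1982], where a choice of letter is possible only at a critical overflow. Here one rule may also restore symbols that the other consumes. Graphs like the one in Lemma 13 were used by Goldstein and Turner [1986] to study equalizers, and the rank bound is due to Logan [2022].
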